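# Optimal rates for dual optimal stopping via multiscale empirical optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a dual martingale for an optimal stopping problem can be selected from $n$ simulated paths when the martingale family has metric entropy of order $u^{-\alpha}$. Belomestny, Bender and Schoenmakers obtained the rate $n^{-2/(2+\alpha)}$ for $\alpha<2$, assuming bounded pathwise maxima with sub-Gaussian increments. We introduce a selection rule that tests each tail probability of the pathwise maximum on a net of matching resolution. It satisfies an oracle inequality under an $L_p$-entropy bound alone. We derive convergence rates for all $\alpha>0$, all $p>1$ and a whole scale of moment conditions, and prove that they are minimax optimal, logarithmic factors included. Under the assumptions of the earlier theorem the optimal rate is $n^{-1/\alpha}$, and the earlier algorithm does not attain it.

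Keywords: Optimal stopping, duality, randomization, metric entropy, minimax rates
MSC: 60G40, 65C05, 62C20, 91G60

## 1 Introduction

Pricing a Bermudan derivative amounts to computing

$$y^*:=\sup_\tau \mathsf E[Z_\tau]. \tag{1.1}$$

Here the cash-flow $(Z_j)_{j=0,\dots,J}$ is nonnegative, integrable and adapted to a filtration $(\mathcal F_j)$, and $\tau$ runs through the stopping times. We take $\mathcal F_0$ trivial, $Z_0=0$ and $y^*>0$. Exercise policies, such as those of Longstaff and Schwartz [2001], give lower bounds for $y^*$. Upper bounds come from the duality of Rogers [2002] and Haugh and Kogan [2004],

$$y^*=\min_{M\in\mathcal M}\mathsf E\big[\max_{j=0,\dots,J}(Z_j-M_j)\big], \tag{1.2}$$

where $\mathcal M$ consists of the martingales with $M_0=0$. The Doob martingale of the Snell envelope is even *surely optimal*: its pathwise maximum equals $y^*$ almost surely.

Desai et al. [2012] minimize a sample average version of (1.2) over a family of martingales. The resulting pathwise maximum can have a large variance, see Schoenmakers et al. [2013]. As remedies, Belomestny [2013] penalizes the empirical variance, Belomestny et al. [2019] minimize the empirical maximum, and Belomestny and Schoenmakers [2021] perturb the martingales randomly. Families built from signatures and from neural networks are studied by Bayer et al. [2023] and Ye and Wong [2025].

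Our starting point is Belomestny, Bender and Schoenmakers [2023], cited below as [BBS], who randomize the initial value of the cash-flow. Their main result, [BBS, Theorem 5.1], concerns families with entropy of order $u^{-\alpha}$. It bounds the randomized excess risk by $n^{-2/(2+\alpha)}$, provided that $\alpha<2$ and that the pathwise maxima are bounded and have sub-Gaussian increments. To our knowledge this is the best published rate in that generality.

The aim of this paper is to find the optimal rate, with and without these assumptions. Suppose that the entropy is measured in $L_p$, and let $1/p+1/q=1$. Suppose also that the deviation $\Delta$ of the pathwise maximum from $y^*$ satisfies $\|\Delta\|_p\lesssim\|\Delta\|_1^\theta$ for some $\theta\in[0,1]$. For families containing a surely optimal martingale we show that the minimax rate is

$$r_n:=\begin{cases}n^{-1/\alpha}\log n,&\text{if }\alpha=q\text{ and }\theta<1,\\ n^{-1/\max\{\alpha,\beta\}},&\text{otherwise,}\end{cases}\qquad \beta:=\theta\alpha+(1-\theta)q. \tag{1.3}$$

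This holds both for the bias of the selected martingale and for the estimation of $y^*$. Three special cases are listed below, leaving aside the logarithmic boundary case.

| Assumptions | $(p,\theta)$ | Minimax rate |
|---|---|---|
| those of [BBS], with any $\alpha>0$ | $(2,1)$ | $n^{-1/\alpha}$ |
| the same without sub-Gaussian increments | $(2,1/2)$ | $n^{-\min\{2/(2+\alpha),\,1/\alpha\}}$ |
| only boundedness and entropy in $L_p$ | $(p,0)$ | $n^{-\min\{1-1/p,\,1/\alpha\}}$ |

The first line improves the exponent of [BBS] throughout its range $\alpha<2$. The second requires a new algorithm, because the randomized, variance penalized and empirical maximum criteria can all be inconsistent there. The third allows infinite variance when $p<2$. For large $p$ it improves the rate for stochastic integrals with smooth integrands, the main nonparametric example of [BBS].

Several ingredients are known from other settings. Counting violations on a finite cover goes back to Benedek and Itai [1991], and discarding sampled constraints is studied by Campi and Garatti [2011]. A free threshold with a linear penalty is the device of Rockafellar and Uryasev [2000]. That norm equivalence speeds up noiseless problems is known from Mendelson et al. [2007] and Mendelson [2015]. Bartl and Mendelson [2025] build a chain of nets into an estimator, and our Proposition 6.2 applies their construction. For $p=\infty$, the entropy sum in our main bound resembles the entropy potential of Doron-Arad et al. [2026] in online regression. Our contributions are the multiscale rule, its $L_p$ oracle inequality, and the matching lower bounds for the stopping problem.

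Section 2 recalls the result of [BBS] and explains the key idea. Section 3 shows the limits of randomized sample averaging by two examples. The algorithm and the main theorems are in Section 4, and the lower bounds are in Section 5. Section 6 treats a version without nets and growing families. The proofs are collected in Section 7.

## 2 Recap of randomization, the error criterion, and key idea

Let $(M(\psi))_{\psi\in\Psi}$ be a family in $\mathcal M$, and let $\Psi_0\subset\Psi$ be the set over which we optimize. Put

$$\mathcal Z(\psi):=\max_{j=0,\dots,J}(Z_j-M_j(\psi))\ge0,\qquad \Delta(\psi):=\mathcal Z(\psi)-y^*.$$

By (1.2), the bias is nonnegative:

$$\mathsf E[\Delta(\psi)]\ge0. \tag{2.1}$$

We write $\mathcal Z^{(i)}(\psi)$, $i=1,\dots,n$, for the values on independent training paths. Expectations and norms evaluated at a data-dependent parameter are taken with the training sample held fixed.

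If $Z_0$ is replaced by an independent integrable random variable $A\ge0$, the pathwise maximum becomes $\mathcal Z_A(\psi)=\max\{A,\mathcal Z(\psi)\}$. The randomized excess risk is

$$\mathcal E_A(\psi):=\mathsf E[\varphi(\mathcal Z(\psi))]-\varphi(y^*),\qquad \varphi(z):=\mathsf E[\max\{A,z\}].$$

The algorithm of [BBS] returns a minimizer $\psi_n^A$ over $\Psi_0$ of the sample mean of $\mathcal Z_A(\psi)$. With $d(\psi,\psi'):=\|\mathcal Z(\psi)-\mathcal Z(\psi')\|_2$, its analysis assumes the following for $\psi,\psi'\in\Psi_0$.

- **(B1)** $\mathcal E_A(\psi)\ge\lambda\|\Delta(\psi)\|_2^2$ for some $\lambda\in(0,1]$.
- **(B2)** $\mathcal Z(\psi)\le H$ almost surely.
- **(B3)** $\mathsf E\exp\big(|\mathcal Z_A(\psi)-\mathcal Z_A(\psi')|^2/(Bd^2(\psi,\psi'))\big)\le L_0$ whenever $d(\psi,\psi')>0$.
- **(B4)** The covering numbers satisfy $\log[1+\mathcal N(\Psi_0,d,u)]\le\varkappa u^{-\alpha}$ for $0<u\le2H$.

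If moreover $\alpha<2$ and $\min_{\Psi_0}\mathcal E_A\lesssim n^{-2/(2+\alpha)}$, then [BBS, Theorem 5.1] states that for large $n$, with probability at least $1-4e^{-t}$,

$$\mathcal E_A(\psi_n^A)\lesssim \lambda^{-\frac{2-\alpha}{2+\alpha}}\Big(\frac{\varkappa L_0^2}{n}\Big)^{\frac2{2+\alpha}}+\frac{tH^2}{\lambda n}. \tag{2.2}$$

For a fixed set $\Psi_0$, the condition on $\min_{\Psi_0}\mathcal E_A$ forces this minimum to vanish. By (B1), the family then contains a surely optimal martingale.

We call $A$ *regular* if it has a continuous, strictly positive density $f_A$ on $(0,\infty)$. For regular $A$ and $H>y^*$, [BBS, Theorem 4.2] shows that (B2) implies (B1) for any $\lambda\le\frac38\min_{[y^*/3,H]}f_A$.

We measure the error by

$$\mathcal R(\psi):=\mathsf E|\Delta(\psi)|.$$

The function $\varphi$ is convex, nondecreasing and 1-Lipschitz, with right derivative $\mathsf P(A\le y^*)$ at $y^*$. Together with (2.1) this gives

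$$\mathsf P(A\le y^*)\,\mathsf E[\Delta(\psi)]\le\mathcal E_A(\psi)\le\mathsf E[\Delta(\psi)_+]\le\mathcal R(\psi)\le2\,\mathsf E[\Delta(\psi)_+]. \tag{2.3}$$

Thus $\mathcal R$ controls the bias and the excess risks of all randomizations at once.

The key idea is a matching of scales. With $n$ paths one can screen $e^m$ candidates for events of probability about $m/n$. Suppose that a net of $e^m$ points approximates the family within $\varepsilon_m$ in $L_p$. Outside an event of that same probability $m/n$, the pathwise approximation error is then at most $\varepsilon_m(n/m)^{1/p}$. We therefore test the tail probability $m/n$ on the net of size $e^m$, for all dyadic $m$ simultaneously. Coarse nets control the rare large deviations, and fine nets control the frequent small ones.

## 3 Two stylized examples

The first example shows that the exponent in (2.2) is sharp for the algorithm to which it refers.

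**Proposition 3.1** *Let $A$ be regular and $\alpha\in(0,2)$. For all large $n$ there are a one-period stopping problem and a finite family, containing the Doob martingale, with the following properties. Conditions (B1)–(B4) hold with constants independent of $n$, and with probability tending to one,*

$$\mathcal E_A(\psi_n^A)\gtrsim n^{-2/(2+\alpha)},\qquad \mathsf{Var}\,\mathcal Z(\psi_n^A)\gtrsim n^{-2/(2+\alpha)}.$$

The second example shows that (B3) cannot simply be dropped.

**Proposition 3.2** *Let $A$ be regular. There are a one-period stopping problem and a countable family, containing the Doob martingale, that satisfy (B1), (B2), and (B4) for every $\alpha>0$, but for which*

$$\mathsf E[\Delta(\psi_n^A)]\ge1/2$$

*with probability tending to one. The same holds for minimizers of the empirical maximum, and of the sample mean with any variance penalty.*

## 4 Multiscale empirical dual optimization

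Fix $p\in(1,\infty]$ with conjugate exponent $q$, and let $\mathbb D:=\{1,2,4,\dots\}$. We assume that we are given maps $\pi_m:\Psi_0\to\Psi$ and numbers $\varepsilon_m$, $m\in\mathbb D$, such that

$$\#\pi_m(\Psi_0)\le e^m,\qquad \sup_{\psi\in\Psi_0}\|\mathcal Z(\psi)-\mathcal Z(\pi_m\psi)\|_p\le\varepsilon_m. \tag{4.1}$$

Entropy of order $u^{-\alpha}$ corresponds to $\varepsilon_m\asymp m^{-1/\alpha}$. Since

$$|\mathcal Z(\psi)-\mathcal Z(\psi')|\le\max_j|M_j(\psi)-M_j(\psi')|, \tag{4.2}$$

nets for the martingales serve for every cash-flow.

For a confidence parameter $1\le t\le n/100$, set

$$\mathcal L:=\{m\in\mathbb D:\ t\le m\le n/25\},\qquad u_m:=\varepsilon_m(n/m)^{1/p}.$$

We define $(\hat\psi,\hat a,\hat s)$ as a solution of

$$\begin{aligned}&\text{minimize}\quad a+\frac{100}{n}\sum_{m\in\mathcal L}m\,s_m\quad\text{over }\psi\in\Psi_0,\ a\in\mathbb R,\ s\in[0,\infty)^{\mathcal L},\\&\text{subject to}\quad\#\big\{i\le n:\ |\mathcal Z^{(i)}(\pi_m\psi)-a|>u_m+s_m\big\}\le5m,\quad m\in\mathcal L.\end{aligned}\tag{4.3}$$

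The variable $a$ stands for the unknown value $y^*$. The slack variables $s_m$ absorb the approximation error of the family.

A solution exists. Indeed, $\psi$ enters only through the tuple $(\pi_m\psi)_{m\in\mathcal L}$, which takes finitely many values, and we keep one representative of each. For each tuple the feasible set is a nonempty finite union of polyhedra. The largest level $\bar m$ satisfies $100\bar m/n>2$, and its constraint forces $s_{\bar m}\ge|a|-\text{const}$. Hence the sublevel sets are compact. We break ties lexicographically.

Our main result needs no assumption beyond (4.1).

**Theorem 4.1** *With probability at least $1-3e^{-t}$, for every $k\in\mathcal L$ with $k\le n/50$,*

$$\max\{\mathcal R(\hat\psi),|\hat a-y^*|\}\le400\inf_{\Psi_0}\mathcal R+400\sum_{m\in\mathcal L,\,m\ge k}\varepsilon_m\Big(\frac mn\Big)^{1/q}+200\Big(\frac kn\Big)^{1/q}\|\Delta(\hat\psi)\|_p. \tag{4.4}$$

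To turn (4.4) into a rate, assume that for some $\theta\in[0,1]$,

$$\|\Delta(\psi)\|_p\le L\,\mathcal R(\psi)^\theta,\qquad\psi\in\Psi_0. \tag{4.5}$$

For $\theta=0$ this means boundedness in $L_p$. Uniform boundedness gives $\theta=1/p$, and $\theta=1$ is norm equivalence. The condition plays the role of the Bernstein condition of Bartlett and Mendelson [2006]. Neither $\theta$ nor $L$ is used by the algorithm.

With $r_n$ from (1.3), write

$$r_{n,t}:=r_n+(t/n)^{\frac1{q(1-\theta)}},$$

where the second term is zero if $\theta=1$.

**Theorem 4.2** *Suppose that (4.5) holds, and that (4.1) holds with $\varepsilon_m=\kappa m^{-1/\alpha}$ for some $\alpha>0$. There are $c,C>0$, depending only on $\alpha,p,\theta,\kappa,L$, such that for $1\le t\le cn$, with probability at least $1-3e^{-t}$,*

$$\max\{\mathcal R(\hat\psi),|\hat a-y^*|\}\le800\inf_{\Psi_0}\mathcal R+C\,r_{n,t}.$$

*By (2.3), the same bound holds for $\sup_A\mathcal E_A(\hat\psi)$.*

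We now specialize to the setting of [BBS].

**Corollary 4.3** *Suppose that $\Psi_0$ contains a surely optimal martingale, and that (B2) and (B4) hold with some $\alpha>0$. Apply (4.3) with $p=2$ and $\varepsilon_m=(\varkappa/m)^{1/\alpha}$.*

*(i) For $1\le t\le cn$, with probability at least $1-3e^{-t}$,*

$$\mathcal R(\hat\psi)\lesssim\frac tn+\begin{cases}n^{-2/(2+\alpha)},&\alpha<2,\\ n^{-1/2}\log n,&\alpha=2,\\ n^{-1/\alpha},&\alpha>2.\end{cases}$$

*(ii) Suppose also that (B3) holds for some $A$ with $\mathsf P(A<y^*)>0$, for instance a regular one. Then for $t=cn\ge1$, with probability at least $1-3e^{-cn}$,*

$$\mathcal E_A(\hat\psi)\le\mathcal R(\hat\psi)\lesssim n^{-1/\alpha},\qquad\mathsf{Var}\,\mathcal Z(\hat\psi)\le\|\Delta(\hat\psi)\|_2^2\lesssim n^{-2/\alpha}.$$

**Discussion:** Let $Y_N$ be the mean of $\mathcal Z(\hat\psi)$ over $N$ new paths. In case (ii), using (B2) on the exceptional event, we get

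$$\mathsf E[|Y_N-y^*|^2]\lesssim n^{-2/\alpha}\qquad\text{for every }N\ge1.$$

An upper biased estimate with root mean-square error $\epsilon$ thus needs $O(\epsilon^{-\alpha})$ training paths and one test path. The corresponding numbers in [BBS, (5.9)] are $\epsilon^{-1-\alpha/2}$ and $\epsilon^{-1}$.

These statements count paths. Problem (4.3) requires the nets and is in general a search of exponential size, so we make no claim about its run time. Theorem 6.1 below shows that, under the full assumptions of [BBS], a much simpler program already attains $n^{-1/\alpha}$.

The proofs of Theorems 4.1 and 4.2 use the stopping problem only through (2.1). They therefore apply to any family of dual upper bounds, including those for continuous-time stopping and for stochastic control.

**Example 4.4 (Stochastic integrals)** Let $W$ be a Brownian motion and $S$ a continuous adapted process in $\mathbb R^D$ with $\sup_{u\le T}\mathsf E|S_u|^r<\infty$ for all $r$. For dates $0=t_0<\dots<t_J=T$, put

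$$M_j(\psi)=\int_0^{t_j}\psi(u,S_u)\,dW_u.$$

Let $\Psi_0$ consist of functions whose norms on the boxes $[0,T]\times(l+[0,1]^D)$, $l\in\mathbb Z^D$, are bounded by a fixed constant. The norm may be the Hölder norm of order $s>0$, or the $L_2$-Sobolev norm of order $s>(D+1)/2$. On one box, the sup-norm entropy at radius $\delta$ is at most $C\delta^{-\alpha}$ with $\alpha=(D+1)/s$, by Kolmogorov and Tikhomirov [1959] and Birman and Solomjak [1967].

Use the radius $\delta(1+|l|)^s$ on box $l$. The total entropy is at most $C\delta^{-\alpha}\sum_l(1+|l|)^{-D-1}\lesssim\delta^{-\alpha}$. By (4.2) and the Burkholder–Davis–Gundy inequality, the $L_p$ error is $O(\delta)$ for each $p<\infty$. So (4.1) holds with $\varepsilon_m=\kappa_pm^{-1/\alpha}$. If the family contains a surely optimal martingale, the same inequality gives (4.5) with $\theta=0$. Taking $p$ large and $t$ fixed, we obtain

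$$\mathcal R(\hat\psi)\lesssim\begin{cases}n^{-s/(D+1)},&s<D+1,\\ n^{-1+\epsilon}\ \text{ for any fixed }\epsilon>0,&s\ge D+1.\end{cases}$$

The bound (2.2) gives the slower rate $n^{-2s/(2s+D+1)}$, and only for $s>(D+1)/2$. We needed neither (B2) nor (B3).

## 5 Optimality of the rates

In the next theorem an algorithm may know the probability space, the martingale family and the nets. It observes the cash-flow on $n$ independent paths, may use additional randomness, and may return a martingale outside the family. Nested simulation is not part of this model.

**Theorem 5.1** *Fix $\alpha>0$, $p\in(1,\infty]$ and $\theta\in[0,1]$. There are $\kappa,L,c>0$ such that for every $n\ge2$ one can find a finite filtered probability space with $J=2$, a finite family $(M(\psi))_{\psi\in\Psi_0}$, maps $\pi_m$, and cash-flows $(Z^\psi)_{\psi\in\Psi_0}$ with the following properties.*

*(i) $M(\psi)$ is the Doob martingale for $Z^\psi$. For each of these cash-flows, (4.5) holds, and (4.1) holds with $\varepsilon_m=\kappa m^{-1/\alpha}$.*

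*(ii) Let $y^*_\psi$ be the value of $Z^\psi$. For any $\hat y\in\mathbb R$ and $\hat M\in\mathcal M$ computed from $n$ independent copies of $(\omega,Z^\psi(\omega))$,*

$$\max_\psi\mathsf P_\psi\big(|\hat y-y_\psi^*|\ge cr_n\big)\ge\frac25,\qquad \max_\psi\mathsf P_\psi\Big(\mathsf E\big[\max_j(Z_j^\psi-\hat M_j)\big]-y^*_\psi\ge cr_n\Big)\ge\frac1{10}.$$

*(iii) If $\theta\ge1/p$, the cash-flows and martingales are bounded uniformly in $n$. If $p=2$, $\theta=1$ and $A$ is regular, then (B1)–(B4) hold with constants independent of $n$.*

By (2.3), the lower bound for the bias carries over to $\mathcal E_A$ for regular $A$. Hence the rates in Theorem 4.2 and the rates for $\mathcal R$ in Corollary 4.3 are optimal. In particular, for $\alpha<2$ the exponent $2/(2+\alpha)$ is the minimax exponent when (B3) is omitted, and $1/\alpha$ is the minimax exponent when (B3) is imposed.

For continuous martingales, under an entropy condition that amounts to $\alpha<1$, Belomestny [2013, Theorem 2.2] states a bound in terms of the approximation error alone. Theorem 5.1 shows that no bound of that form is possible in the present generality.

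## 6 Two complements

### 6.1 A version without nets

Let $\|V\|_{\rm sg}:=\inf\{c>0:\mathsf E e^{V^2/c^2}\le2\}$. For $\alpha<2$ and sub-Gaussian increments, the nets are needed only in the proof.

**Theorem 6.1** *Let $\Psi_0$ be countable, $\alpha<2$ and $p<\infty$, and assume (4.5). Suppose that there exist maps $\pi_m$, $m\in\mathbb D$, with $\#\pi_m(\Psi_0)\le e^m$ and*

$$\sup_{\psi\in\Psi_0}\|\Delta(\psi)_+-\Delta(\pi_m\psi)_+\|_{\rm sg}\le\kappa m^{-1/\alpha}. \tag{6.1}$$

*There are $c,C>0$, depending only on $\alpha,p,\theta,\kappa,L$, such that for $1\le t\le cn$, with probability at least $1-3e^{-t}$,*

$$\mathcal R(\psi)\le4\big(\max_{i\le n}\mathcal Z^{(i)}(\psi)-y^*\big)_++C\,r_{n,t}\qquad\text{for all }\psi\in\Psi_0. \tag{6.2}$$

*The assumptions of Corollary 4.3(ii) imply (6.1), and (4.5) with $p=2$, $\theta=1$.*

The bound extends to separable families that are continuous in $\psi$, both pathwise and in $L_1$.

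Now minimize $\max_i\mathcal Z^{(i)}(\psi)$, as proposed by Belomestny et al. [2019] for finite-dimensional spaces. If $\Psi_0$ contains a surely optimal martingale, the first term in (6.2) vanishes at every minimizer. So under the assumptions of Corollary 4.3(ii) with $\alpha<2$, this rule attains the optimal rate $n^{-1/\alpha}$. For a linear family over a polyhedron it is a linear program.

### 6.2 Growing families

[BBS, Remark 5.2] lets $\Psi_0$ depend on $n$, with the approximation error measured by $\mathcal E_A$. This can be smaller than the term $\inf\mathcal R$ in Theorem 4.2. We show that (B2) and (B3) can be removed from that version as well, using the chained estimator of Bartl and Mendelson [2025].

Let $\operatorname{med}_m(V)$ be a median of the sample means of $V$ over $40m$ disjoint blocks of size $\lfloor n/(40m)\rfloor$. Put $V_m(\psi):=\varphi(\mathcal Z(\pi_m\psi))$. For $k\in\mathbb D$ with $k\le n/40$, let $\tilde\psi$ minimize over $\Psi_0$ the function

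$$\hat Q(\psi):=\operatorname{med}_k(V_k(\psi))+\sum_{m\in\mathbb D,\ k<m\le n/40}\operatorname{med}_m\big(V_m(\psi)-V_{m/2}(\psi)\big).$$

**Proposition 6.2** *Assume (B1), and (4.1) with $p=2$, $\varepsilon_m=(\varkappa/m)^{1/\alpha}$ and $\alpha<2$. With probability at least $1-e^{-k}$,*

$$\mathcal E_A(\tilde\psi)\le3\inf_{\Psi_0}\mathcal E_A+C_\alpha\Big(\frac k{\lambda n}+\frac{\varkappa^{1/\alpha}k^{1/2-1/\alpha}}{\sqrt n}\Big).$$

The choice $k\asymp\max\{t,(\lambda^{2\alpha}\varkappa^2n^\alpha)^{1/(2+\alpha)}\}$, whenever it does not exceed $n/40$, bounds the last term by the right-hand side of (2.2) without the factors $L_0$ and $H$.

## 7 Proofs

### 7.1 Preliminaries

Since $t\ge1$,

$$\sum_{m\in\mathcal L}e^{-3m/2}\le\frac{e^{-3t/2}}{1-e^{-3/2}}\le e^{-t}. \tag{7.1}$$

**Lemma 7.1** *For $m\in\mathcal L$, let $\mathcal V_m$ be a set of at most $e^m$ real random variables. With probability at least $1-2e^{-t}$, for all $m\in\mathcal L$, all $V\in\mathcal V_m$ and all intervals $[x,y]$,*

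$$\#\{i:V^{(i)}\notin[x,y]\}\le5m\quad\Longrightarrow\quad\mathsf P(V\notin[x,y])\le24m/n.$$

**Proof.** Choose $v$ with $\mathsf P(V>v)\le12m/n\le\mathsf P(V\ge v)$. By Lemma A.1(ii), outside an event of probability $e^{-5m/2}$, more than $5m$ of the $V^{(i)}$ are at least $v$. Every interval satisfying the premise then has $y\ge v$, so $\mathsf P(V>y)\le12m/n$. The same argument for $-V$ treats the left endpoint. A union bound and (7.1) finish the proof. ■

For $X\ge0$ let $X^\downarrow(v):=\inf\{x\ge0:\mathsf P(X>x)\le v\}$. This function is nonincreasing, vanishes for $v\ge1$, and has the law of $X$ under Lebesgue measure on $(0,1)$. Moreover $\mathsf P(X>X^\downarrow(v))\le v$, and Hölder's inequality gives

$$\int_0^vX^\downarrow\le v^{1/q}\|X\|_p. \tag{7.2}$$

**Lemma 7.2** *Let $X\ge0$ and $x_m\ge0$ satisfy $\mathsf P(X>x_m)\le25m/n$ for all $m\in\mathcal L$. Then for every $k\in\mathcal L$,*

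$$\mathsf EX\le\int_0^{25k/n}X^\downarrow+\frac{25}n\sum_{m\in\mathcal L,\,m\ge k}m\,x_m.$$

**Proof.** On $[25m/n,50m/n)$ we have $X^\downarrow\le x_m$. Since $\max\mathcal L>n/50$, these intervals for $m\ge k$ cover $[25k/n,1]$. ■

Next put $k_n:=n^{\theta\alpha/\beta}\in[1,n]$. For $n\ge2$,

$$\Sigma_n:=\sum_{m\in\mathbb D,\ k_n\le m<2n}m^{-1/\alpha}(m/n)^{1/q}\asymp r_n. \tag{7.3}$$

Indeed, for $\theta=1$ there is a single term, of order $n^{-1/\alpha}$. For $\theta<1$ the sum is geometric, and there are three cases.

- If $\alpha<q$, then $\beta>\alpha$. The first term dominates and has order $n^{-1/\beta}$.
- If $\alpha>q$, then $\beta<\alpha$. The last term dominates and has order $n^{-1/\alpha}$.
- If $\alpha=q$, the number of terms is of order $\log n$, and each equals $n^{-1/\alpha}$.

**Lemma 7.3** *Let $C_0\ge1$. There are $c,C>0$, depending only on $C_0,\alpha,p,\theta$, with the following property. Suppose that $1\le t\le cn$ and that $x,g\ge0$ satisfy*

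$$x\le g+C_0\sum_{m\in\mathcal L,\,m\ge k}m^{-1/\alpha}(m/n)^{1/q}+C_0(k/n)^{1/q}x^\theta$$

*for all $k\in\mathcal L$ with $k\le n/50$. Then $x\le2g+Cr_{n,t}$.*

**Proof.** Let $\theta<1$, and take the smallest $k\in\mathbb D$ with $k\ge\max\{t,k_n\}$. For small $c$ we have $k\le n/50$, because $n\ge1/c$ and $k_n=o(n)$. If the last term is at most $x/2$, then $x\le2g+2C_0\Sigma_n$ and (7.3) applies. Otherwise

$$x\le(2C_0)^{\frac1{1-\theta}}(k/n)^{\frac1{q(1-\theta)}}\lesssim n^{-1/\beta}+(t/n)^{\frac1{q(1-\theta)}}\lesssim r_{n,t}.$$

Let $\theta=1$. Put $c':=\min\{1/50,(2C_0)^{-q}\}$ and $c:=c'/2$. The largest $k\in\mathbb D$ with $k\le c'n$ belongs to $\mathcal L$. For this $k$ the last term is at most $x/2$, and the sum is $O(n^{-1/\alpha})$. ■

### 7.2 Proof of Proposition 3.1

Let $J=1$ and $Z_1=1$, so that $y^*=1$ and the Doob martingale is zero. Put $k:=\lceil n^{\alpha/(2+\alpha)}\rceil$, and let $\mathcal F_1$ be generated by a uniform vector $\xi\in\{\pm1\}^k$. For a constant $c\in(0,1]$ chosen below, set

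$$\Psi_0:=\{0\}\cup\{\pm cn^{-1/2}\}^k,\qquad M_1(\psi):=\langle\psi,\xi\rangle.$$

Since $\alpha<2$, we have $k/\sqrt n\to0$. Thus $\mathcal Z(\psi)=1-\langle\psi,\xi\rangle\in[1/2,3/2]$ for large $n$, and $d$ is the Euclidean distance. Let $f_-$ and $f_+$ be the minimum and maximum of $\varphi''=f_A$ on $[1/2,3/2]$. Taylor's formula gives

$$\mathcal E_A(\psi)\ge\tfrac12f_-|\psi|^2=\tfrac12f_-\mathsf{Var}\,\mathcal Z(\psi). \tag{7.4}$$

Hence (B1) and (B2) hold. Condition (B3) holds because Rademacher sums are sub-Gaussian. One ball covers $\Psi_0$ when $u\ge\sqrt{k/n}$. For smaller $u$ we have $\log(2+2^k)\lesssim k\lesssim u^{-\alpha}$, which proves (B4).

Every nonzero $\psi$ has $|\psi|^2=c^2k/n\asymp n^{-2/(2+\alpha)}$. By (7.4) it suffices to show that, with probability tending to one, $0$ is not an empirical minimizer.

Let $I:=\{i:A^{(i)}\le1/2\}$ and $V:=\sum_{i\in I}\xi^{(i)}$. Put $\psi^\dagger:=cn^{-1/2}\operatorname{sign}(V)$ coordinatewise, with $\operatorname{sign}(0)=1$. Then

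$$\sum_{i=1}^n\big(\mathcal Z_A^{(i)}(\psi^\dagger)-\mathcal Z_A^{(i)}(0)\big)=-cn^{-1/2}|V|_1+R, \tag{7.5}$$

where $R$ collects the indices outside $I$.

Given $I$, the coordinates of $V$ are independent sums of $\#I$ signs. Also $\#I/n\to\mathsf P(A\le1/2)>0$ in probability. By the inequalities of Khintchine and Chebyshev, $|V|_1\ge c_1k\sqrt n$ with probability tending to one, where $c_1>0$ does not depend on $c$.

Given $I$ and $V$, the summands of $R$ are independent. Each has variance at most $k/n$. By Taylor's formula each has mean at most $C_1c^2k/n$, where $C_1:=f_+/(2\mathsf P(A>1/2))$. So (7.5) is at most $k(-cc_1+C_1c^2+o_{\mathsf P}(1))$. For $c<c_1/C_1$ this is negative with probability tending to one. ■

### 7.3 Proof of Proposition 3.2

Take $J=1$ and $Z_1=1$ on $[0,1)$ with Lebesgue measure. A *set of order $k\ge4$* is the union of $[0,1/2)$ and at most $k$ dyadic intervals of length $2^{-k}$. Such a set $F$ has measure $\mu\in[1/2,3/4]$. The family consists of the zero martingale and the martingales

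$$M_1(F):=2(\mathbf 1_F-\mu)/(1-\mu).$$

We have

$$\mathcal Z(F)=\frac{1+\mu}{1-\mu}\mathbf 1_{F^c}\le7,\qquad\mathsf E[\Delta(F)]=\mu\ge\frac12.$$

Thus (B2) holds, and hence (B1). There are $e^{O(k^2)}$ sets of order at most $k$. Every set of higher order is within $d$-distance $O(\sqrt{k2^{-k}})$ of $[0,1/2)$. The entropy is therefore $O(\log^2(1/u))$ as $u\to0$, and (B4) holds for every $\alpha>0$.

Some set $F$ of order $\max\{n,4\}$ contains all training points, so $\mathcal Z^{(i)}(F)=0$ for all $i$. The zero martingale has $\mathcal Z^{(i)}=1$ for all $i$. It is strictly worse for the empirical maximum and for the variance penalized mean. It is strictly worse for the randomized mean as soon as some $A^{(i)}<1$. Every other member of the family has bias at least $1/2$. ■

### 7.4 Proof of Theorem 4.1

By (4.1) and Markov's inequality,

$$\mathsf P\big(|\mathcal Z(\psi)-\mathcal Z(\pi_m\psi)|>u_m\big)\le m/n,\qquad\psi\in\Psi_0. \tag{7.6}$$

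*Step 1: a feasible point.* Fix $\bar\psi\in\Psi_0$. Put $\bar{\mathcal R}:=\mathcal R(\bar\psi)$ and $\bar s_m:=|\Delta(\bar\psi)|^\downarrow(m/n)$. By (7.6),

$$\mathsf P\big(|\mathcal Z(\pi_m\bar\psi)-y^*|>u_m+\bar s_m\big)\le2m/n.$$

Lemma A.1(i) and (7.1) show that $(\bar\psi,y^*,\bar s)$ is feasible for (4.3) with probability at least $1-e^{-t}$. By monotonicity,

$$\sum_{m\in\mathcal L}\frac mn\bar s_m\le2\sum_{m\in\mathcal L}\int_{m/(2n)}^{m/n}|\Delta(\bar\psi)|^\downarrow\le2\bar{\mathcal R}.$$

Write $b:=\hat a-y^*$ and $S:=\sum_{m\in\mathcal L}(m/n)\hat s_m$. On the feasibility event, optimality gives

$$b+100S\le200\bar{\mathcal R}. \tag{7.7}$$

*Step 2: the tails of the solution.* We work in addition on the event of Lemma 7.1 for $\mathcal V_m=\{\mathcal Z(\pi_m\psi):\psi\in\Psi_0\}$. The two events hold together with probability at least $1-3e^{-t}$.

Let $X:=|\mathcal Z(\hat\psi)-\hat a|$. The constraints in (4.3), Lemma 7.1 and (7.6) yield

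$$\mathsf P(X>2u_m+\hat s_m)\le25m/n,\qquad m\in\mathcal L.$$

Fix $k\in\mathcal L$ with $k\le n/50$, and put

$$U:=\sum_{m\in\mathcal L,\,m\ge k}\frac mnu_m=\sum_{m\in\mathcal L,\,m\ge k}\varepsilon_m\Big(\frac mn\Big)^{1/q},\qquad T:=\Big(\frac{25k}n\Big)^{1/q}\|\Delta(\hat\psi)\|_p.$$

We have $X^\downarrow\le|b|+|\Delta(\hat\psi)|^\downarrow$ and $25k/n\le1/2$. Lemma 7.2 and (7.2) therefore give

$$\mathsf EX\le|b|/2+T+50U+25S.$$

Set $W:=T+50U+50\bar{\mathcal R}$. Inserting (7.7), we obtain

$$\mathsf EX\le|b|/2-b/4+W. \tag{7.8}$$

*Step 3: duality.* Suppose that $b<0$. By (2.1),

$$|b|=y^*-\hat a\le\mathsf E[\mathcal Z(\hat\psi)]-\hat a\le\mathsf EX.$$

With (7.8) this gives $|b|\le\mathsf EX\le\frac34|b|+W$. Hence $|b|\le4W$ and $\mathsf EX\le4W$.

Suppose that $b\ge0$. Then (7.7) gives $b\le200\bar{\mathcal R}\le4W$, and (7.8) gives $\mathsf EX\le2W$.

In both cases

$$\max\{\mathcal R(\hat\psi),|b|\}\le|b|+\mathsf EX\le8W.$$

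This implies (4.4) with $\bar{\mathcal R}$ in place of the infimum. Finally let $\bar{\mathcal R}$ decrease to the infimum along a sequence. The events on which the resulting inequalities hold are decreasing, so their intersection has probability at least $1-3e^{-t}$. ■

### 7.5 Proofs of Theorem 4.2 and Corollary 4.3

For Theorem 4.2, put $x:=\max\{\mathcal R(\hat\psi),|\hat a-y^*|\}$. Then $\|\Delta(\hat\psi)\|_p\le Lx^\theta$ by (4.5). Insert this in (4.4) and apply Lemma 7.3 with $g=400\inf_{\Psi_0}\mathcal R$.

We turn to the corollary, where $\inf_{\Psi_0}\mathcal R=0$. Condition (B4) provides the nets when $\varepsilon_m\le2H$, and otherwise a single point suffices. Since $|\Delta|\le H$, we have $\|\Delta\|_2\le\sqrt{H\mathcal R}$. Part (i) is therefore the case $p=q=2$, $\theta=1/2$ of Theorem 4.2.

For (ii), choose $\delta\in(0,1)$ with $\rho:=\mathsf P(A\le(1-\delta)y^*)>0$. On this event,

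$$|\mathcal Z_A(\psi)-\max\{A,y^*\}|\ge\delta|\Delta(\psi)|.$$

Indeed, the left-hand side equals $|\Delta(\psi)|$ if $\mathcal Z(\psi)\ge A$. Otherwise it equals $y^*-A\ge\delta y^*$, while $|\Delta(\psi)|\le y^*$.

Apply (B3) with a surely optimal $\psi'$, and use the independence of $A$. Whenever $\|\Delta(\psi)\|_2>0$, we get

$$\mathsf E\exp\Big(\frac{\delta^2\Delta(\psi)^2}{B\|\Delta(\psi)\|_2^2}\Big)\le\frac{L_0}\rho.$$

Thus $\|\Delta\|_4\le C\|\Delta\|_2$. Hölder's inequality $\|\Delta\|_2\le\|\Delta\|_1^{1/3}\|\Delta\|_4^{2/3}$ now gives $\|\Delta\|_2\le C^2\mathcal R$. This is (4.5) with $\theta=1$, and both assertions follow from Theorem 4.2. ■

### 7.6 Proof of Theorem 5.1

*Construction.* Let $\mathcal B:=\{m\in\mathbb D:k_n\le m<2n\}$. For $m\in\mathcal B$ put

$$\mu_m:=\frac m{32n},\qquad h_m:=m^{-1/\alpha}\mu_m^{-1/p}.$$

Then $\sum_m\mu_m<1/8$. A path is $\omega=(\ell,x,\eta,\xi)$. The block label $\ell$ equals $m\in\mathcal B$ with probability $\mu_m$, and equals $0$ otherwise. Given $\ell$, the vector $x$ is uniform in $\mathbb F_2^\ell$. The variables $\eta$ and $\xi$ are fair signs, independent of each other and of $(\ell,x)$. Let $\mathcal F_1=\sigma(\ell,x,\eta)$ and $\mathcal F_2=\sigma(\omega)$.

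Write $h:=h_\ell$, with $h_0:=0$. By (7.3),

$$\bar h:=\mathsf Eh=32^{-1/q}\Sigma_n\asymp r_n.$$

A parameter is $\psi=(\nu,w)$, where $\nu\in\{0,1\}$ and $w=(w_m)_{m\in\mathcal B}$ with $w_m\in\mathbb F_2^m$. Put $\chi_w:=\eta(-1)^{\langle w_\ell,x\rangle}$, with $\chi_w:=\eta$ on $\{\ell=0\}$. Define

$$Z_0^\psi=0,\qquad Z_1^\psi=1+h,\qquad Z_2^\psi=1+h+h\chi_w\xi^\nu.$$

We let $M(\psi)$ be the Doob martingale for $Z^\psi$. Backward induction gives

$$\begin{aligned}\nu=1:&\quad y^*_\psi=1+\bar h,&&M_1=h-\bar h,\quad M_2=M_1+h\chi_w\xi;\\ \nu=0:&\quad y^*_\psi=1+\tfrac32\bar h,&&M_1=M_2=h+h\mathbf 1_{\{\chi_w=1\}}-\tfrac32\bar h.\end{aligned}$$

*The nets.* For $k\in\mathbb D$, let $\pi_k$ keep $\nu$ and the $w_m$ with $m<k$, and set the other $w_m$ to zero. Its range has at most $2^k$ elements. It changes the martingale by at most $2h\mathbf 1_{\{\ell\ge k\}}$, which has $L_p$ norm at most $2\sum_{m\in\mathbb D,m\ge k}m^{-1/\alpha}$. By (4.2), condition (4.1) holds with $\kappa=2/(1-2^{-1/\alpha})$.

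*The moment condition.* Fix the cash-flow $Z^\psi$ and a candidate $\psi'=(\nu',w')$. Write $\Delta=\Delta(\psi')$ and $\mathcal R=\mathcal R(\psi')$. On $\{\ell=0\}$, the variable $\Delta$ equals the constant $\delta_0:=y^*_{\psi'}-y^*_\psi$. Hence $|\delta_0|\le\min\{2\mathcal R,\bar h/2\}\lesssim\mathcal R^\theta$.

The remainder $\Gamma:=\Delta-\delta_0$ satisfies $\mathsf E|\Gamma|\le3\mathcal R$. The formulas above give $|Z_j^\psi-M_j(\psi')-y^*_{\psi'}|\le2h$ for $j=1,2$, so $|\Gamma|\le2h$.

On $\{\ell=m\}$, the variable $\Gamma$ is a function of $(\chi_w,\chi_{w'},\xi)$. Each value taken by this triple has conditional probability at least $1/8$. The maximum $g_m$ of $|\Gamma|$ on this block therefore satisfies $g_m\le\min\{24\mathcal R/\mu_m,2h_m\}$. Since $\theta/q+(1-\theta)/\alpha=\beta/(\alpha q)$, we obtain

$$\|\Gamma\|_p\le\sum_{m\in\mathcal B}\mu_m^{1/p}g_m\le24\mathcal R^\theta\sum_{m\in\mathcal B}\mu_m^{-\theta/q}m^{-(1-\theta)/\alpha}\lesssim\mathcal R^\theta\sum_{m\in\mathcal B}\Big(\frac{k_n}m\Big)^{\beta/(\alpha q)}\lesssim\mathcal R^\theta.$$

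This proves (i).

*Estimating the value.* Draw $w$ uniformly at random. Let $N_m$ be the number of training paths in block $m$, so that $\mathsf E2^{N_m}=(1+\mu_m)^n\le e^{m/32}$. Given $N_m$, the vectors $x$ observed in block $m$ are linearly dependent with probability at most $(2^{N_m}-1)2^{-m}$. The probability of a dependence in some block is thus at most

$$\sum_{m\ge1}(e^{m/32}-1)2^{-m}<1/10.$$

Given paths without such a dependence, the signs $\chi_w$ on the paths with $\ell\ne0$ are independent and fair. The observed cash-flows then have the same conditional law for $\nu=0$ and $\nu=1$. So the two laws of the data are within total variation distance $1/10$.

The two values differ by $\bar h/2$. Hence the probabilities of an error of at least $\bar h/4$ under $\nu=0$ and under $\nu=1$ add up to at least $9/10$. This gives the first claim of (ii).

*Selecting a martingale.* Let $\nu=1$ and keep $w$ uniform. Every martingale satisfies $\hat M_2-\hat M_1=g\xi$ with an $\mathcal F_1$-measurable $g$. Therefore

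$$\max_j(Z_j^\psi-\hat M_j)\ge Z_1^\psi-\hat M_1+\big((h\chi_w-g)\xi\big)_+.$$

Since $\mathsf E[Z_1^\psi-\hat M_1]=y^*_\psi$, the bias is at least $\frac12\mathsf E|h\chi_w-g|\ge R/2$, where

$$R:=\mathsf E\big[h\mathbf 1_{\{g\chi_w\le0\}}\big]\in[0,\bar h].$$

Consider a new path in block $m$. Its vector $x$ lies in the span of the training vectors of that block with probability at most $2^{-m}\mathsf E2^{N_m}\le3/5$. If $x$ is outside this span, then $\chi_w$ is a fair sign given the data, the algorithm's randomness and the new path, whereas $g$ is determined.

The mean of $R$ over $w$, the data and the algorithm's randomness is consequently at least $\bar h/5$. As $R\le\bar h$, we have $R\ge\bar h/10$ with probability at least $1/10$. The same then holds for some fixed $w$, which completes (ii).

*Proof of (iii).* For $p=\infty$ we have $h\le1$. Let $p<\infty$. The exponent $\theta\alpha/\beta$ increases in $\theta$ and equals $\alpha/(\alpha+p)$ at $\theta=1/p$. For $\theta\ge1/p$ it follows that $h_m=(32n)^{1/p}m^{-1/\alpha-1/p}\le32$, which gives the uniform bound.

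Now let $p=2$ and $\theta=1$. Boundedness gives (B2) and hence (B1), and the nets give (B4). There is a single block, of probability at least $1/32$. Any difference $\mathcal Z(\psi')-\mathcal Z(\psi'')$ is a function of $(\ell,\chi_w,\chi_{w'},\chi_{w''},\xi)$, and each value taken by this vector has probability at least $2^{-9}$. Thus

$$|\mathcal Z_A(\psi')-\mathcal Z_A(\psi'')|^2\le|\mathcal Z(\psi')-\mathcal Z(\psi'')|^2\le2^9d^2(\psi',\psi''),$$

and (B3) holds with $B=2^9$ and $L_0=e$. ■

### 7.7 Proof of Theorem 6.1

Write $G(\psi):=\Delta(\psi)_+$. For a random variable $V$, define the empirical seminorm

$$\|V\|_{(k)}:=\max_{\#I=k}\Big(\frac1k\sum_{i\in I}(V^{(i)})^2\Big)^{1/2}.$$

If $\|V\|_{\rm sg}\le\sigma$, Markov's inequality and a union bound over $I$ give

$$\mathsf P\big(\|V\|_{(k)}^2>\sigma^2x\big)\le(2en/k)^ke^{-kx}.$$

For $m\in\mathbb D$ there are at most $e^{3m}$ differences $G(\pi_{2m}\psi)-G(\pi_m\psi)$. Each has sub-Gaussian norm at most $2\kappa m^{-1/\alpha}$. Apply the preceding bound to all of them with $x=\log(2en/k)+5m/k$, for all $k\in\mathcal L$ and all dyadic $m\ge k$. The total failure probability is at most $\sum_{k\in\mathcal L}\sum_{m\ge k}e^{-2m}\le e^{-t}$.

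The bounds in (6.1) are summable over $\mathbb D$, and $\Psi_0$ is countable. So almost surely $G^{(i)}(\pi_m\psi)\to G^{(i)}(\psi)$ for all $i$ and $\psi$. Telescoping and using $\alpha<2$ and $p<\infty$, we find that outside the failure event

$$\|G(\psi)-G(\pi_k\psi)\|_{(k)}\le\sum_{m\in\mathbb D,\,m\ge k}2\kappa m^{-1/\alpha}\sqrt{\log\frac{2en}k+\frac{5m}k}\le C_1k^{-1/\alpha}\Big(\frac nk\Big)^{1/p}=:v_k.$$

After enlarging $C_1$, (6.1) and Markov's inequality also give $\mathsf P(|G(\psi)-G(\pi_k\psi)|>v_k)\le k/n$.

Let $g:=\max_iG^{(i)}(\psi)$. By the last display, at most $k$ of the values $G^{(i)}(\pi_k\psi)$ lie outside $[0,g+v_k]$. On the event of Lemma 7.1 for the variables $G(\pi_k\psi)$, it follows that

$$\mathsf P(G(\psi)>g+2v_k)\le25k/n,\qquad k\in\mathcal L.$$

Apply Lemma 7.2 to $X=(G(\psi)-g)_+\le|\Delta(\psi)|$. With (2.3), (7.2) and (4.5), this yields

$$\mathcal R(\psi)\le2g+100C_1\sum_{m\in\mathcal L,\,m\ge k}m^{-1/\alpha}(m/n)^{1/q}+50L(k/n)^{1/q}\mathcal R(\psi)^\theta.$$

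Lemma 7.3 now proves (6.2).

For the last assertion, (4.5) was verified in Section 7.5. On $\{A\le y^*\}$ we have $G(\psi)=(\mathcal Z_A(\psi)-y^*)_+$. Hence (B3) and the independence of $A$ give $\|G(\psi)-G(\psi')\|_{\rm sg}\lesssim d(\psi,\psi')$. The nets provided by (B4) therefore satisfy (6.1). ■

### 7.8 Proof of Proposition 6.2

At level $m$, the definition of $\hat Q$ involves at most $e^{3m/2}$ random variables. The bound of Lemma A.2 holds for all of them, at all levels, with probability at least $1-\sum_{m\ge k}e^{-7m/2}\ge1-e^{-k}$.

Since $\varphi$ is 1-Lipschitz, $V_k(\psi)$ has standard deviation at most $\|\Delta(\psi)\|_2+\varepsilon_k$. The difference at level $m$ has standard deviation at most $\varepsilon_m+\varepsilon_{m/2}$. Ending the chain at the top level $\bar m>n/80$ changes the mean by at most $\varepsilon_{\bar m}\le9\varepsilon_{\bar m}\sqrt{\bar m/n}$.

Put $U:=\varkappa^{1/\alpha}k^{1/2-1/\alpha}n^{-1/2}$. Summing a geometric series and using (B1), we get for all $\psi\in\Psi_0$

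$$\big|\hat Q(\psi)-\mathsf E[\varphi(\mathcal Z(\psi))]\big|\le18\sqrt{\frac kn}\,\|\Delta(\psi)\|_2+C_\alpha U\le\frac12\mathcal E_A(\psi)+\frac{162k}{\lambda n}+C_\alpha U.$$

The inequality $\hat Q(\tilde\psi)\le\hat Q(\psi)$ then implies

$$\tfrac12\mathcal E_A(\tilde\psi)\le\tfrac32\mathcal E_A(\psi)+\frac{324k}{\lambda n}+2C_\alpha U.$$

Taking the infimum over $\psi$ finishes the proof. ■

## A Supplementary material

We record two standard estimates with the constants used above.

**Lemma A.1** *Let $N$ be a binomial random variable.*

*(i) If $\mathsf EN\le2m$, then $\mathsf P(N>5m)\le e^{-3m/2}$.*

*(ii) If $\mathsf EN\ge12m$, then $\mathsf P(N\le5m)\le e^{-5m/2}$.*

**Proof.** Use Markov's inequality with $\mathsf Ee^{\pm N}\le\exp((e^{\pm1}-1)\mathsf EN)$. We have $2(e-1)-5<-3/2$ and $5-12(1-e^{-1})<-5/2$. ■

**Lemma A.2** *If $V$ has variance $\sigma^2$ and $40m\le n$, then $|\operatorname{med}_m(V)-\mathsf EV|\le18\sigma\sqrt{m/n}$ with probability at least $1-e^{-5m}$.*

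**Proof.** Each block has at least $n/(80m)$ elements. By Chebyshev's inequality, its mean violates the bound with probability at most $1/4$. By Hoeffding's inequality, at least half of the $40m$ blocks do so with probability at most $e^{-5m}$. ■

## References

D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining, 2025. arXiv:2502.15116.

P. L. Bartlett and S. Mendelson. Empirical minimization. *Probab. Theory Related Fields*, 135(3):311–334, 2006.

C. Bayer, L. Pelizzari, and J. Schoenmakers. Primal and dual optimal stopping with signatures, 2023. arXiv:2312.03444.

D. Belomestny. Solving optimal stopping problems via empirical dual optimization. *Ann. Appl. Probab.*, 23(5):1988–2019, 2013.

D. Belomestny, C. Bender, and J. Schoenmakers. Solving optimal stopping problems via randomization and empirical dual optimization. *Math. Oper. Res.*, 2023. doi:10.1287/moor.2022.1306. Cited as [BBS], with the numbering of the version of October 18, 2021.

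D. Belomestny, R. Hildebrand, and J. Schoenmakers. Optimal stopping via pathwise dual empirical maximisation. *Appl. Math. Optim.*, 79(3):715–741, 2019.

D. Belomestny and J. Schoenmakers. From optimal martingales to randomized dual optimal stopping, 2021. arXiv:2102.01533.

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 86(2):377–389, 1991.

M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, 2(3):295–317, 1967.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 148(2):257–280, 2011.

V. V. Desai, V. F. Farias, and C. C. Moallemi. Pathwise optimization for optimal stopping problems. *Management Sci.*, 58(12):2292–2308, 2012.

I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks, 2026. arXiv:2602.19172.

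M. Haugh and L. Kogan. Pricing American options: a duality approach. *Oper. Res.*, 52(2):258–270, 2004.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.

F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.*, 14(1):113–147, 2001.

S. Mendelson. Learning without concentration. *J. ACM*, 62(3), Article 21, 2015.

S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geom. Funct. Anal.*, 17(4):1248–1282, 2007.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2(3):21–41, 2000.

L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance*, 12(3):271–286, 2002.

J. Schoenmakers, J. Zhang, and J. Huang. Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. *SIAM J. Financial Math.*, 4(1):86–116, 2013.

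J. Ye and H. Y. Wong. DeepMartingale: duality of the optimal stopping problem with expressivity and high-dimensional hedging, 2025. arXiv:2510.13868.
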